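# SHARP BOUNDS ON THE EVALUATION COST OF SOLVING NONLINEAR SYSTEMS IN VARIABLE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least cost of computing $N$ bits of a simple zero of $m$ equations with Lipschitz derivative, starting near the zero. The system is accessed only through evaluations with prescribed absolute error. A $p$-bit evaluation costs $w(p)$, where $w$ is convex and regularly varying of index $\alpha\ge1$, and $N\to\infty$ with $m$ fixed. Suppose that the equations can be evaluated one at a time and that a directional derivative costs as much as a value. For $\alpha=1$ the least cost, measured in full-precision evaluations of the system, is within $2$ of $\log_2(m+1)$. For $\alpha>1$ it is at most $1/(1-2^{1-\alpha})$ in every dimension, and this constant is exact in the limit $m\to\infty$. The lower bounds hold for all adaptive and randomized algorithms. The upper bounds come from a weighted-Newton method with frozen derivative. If only whole values and Jacobians are available, a Jacobian costs $\rho\le m$ values and $\alpha=1$, then the least cost lies between $(1.44-o(1))\log_2\rho$ and $2\log_2(\rho+2)$ as $\rho\to\infty$.

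**Keywords:** nonlinear systems, frozen derivative, variable precision, computational efficiency, lower bounds.

**AMS Subject Classification:** 65H10, 65Y20, 68Q17, 65F10.

## 1. Introduction

We consider the computation, to high accuracy, of a simple zero $x^*$ of a mapping $F=(f_1,\dots,f_m)^T:\Omega\subset\mathbb R^m\to\mathbb R^m$. The basic tool is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1}$$

Since the derivative is expensive, it is often kept fixed over several steps [13, 15]. Sharma and Kumar [14] proposed the $k$-step scheme

$$
\begin{aligned}
&y_0=x_n-F'(x_n)^{-1}F(x_n),\qquad \psi=3I-2F'(x_n)^{-1}[y_0,x_n;F],\\
&y_i=y_{i-1}-\psi F'(x_n)^{-1}F(y_{i-1})\quad(1\le i\le k),\qquad x_{n+1}=y_k,
\end{aligned}\tag{2}
$$

of order $2k+2$, and chose $k$ to maximize an efficiency index. Limits on the order attainable with a given number of evaluations were recently proved by Colbrook [6] and Castro Marín [5].

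These results give every evaluation the same price, whatever its accuracy. However, methods like (2) are used to compute hundreds or thousands of digits, and there the price depends strongly on the precision. Brent [2, 3] therefore measured a method by its *asymptotic constant*: the cost of $N$ bits of the zero divided by the cost $w(N)$ of one $N$-bit evaluation, as $N\to\infty$. For one equation and nearly linear $w$, he obtained the constants $4$, $3$ and $2.8085\ldots$ for the discrete Newton, secant and inverse quadratic methods. Variable precision has also been used for systems [9], where the constants of the usual methods grow with $m$. If $w(p)=p^\alpha$, that of (1) is of order $m$. That of (2), with its natural precisions, is of order at least $m^{1/(\alpha+1)}$ for every $k$ (Example 4.2).

In this paper we determine how small the constant can be among all algorithms. When a directional derivative has the price of a value, the answer is $\log_2m+O(1)$ for $\alpha=1$, and it tends to $1/(1-2^{1-\alpha})$ as $m\to\infty$ for $\alpha>1$. Thus, for quadratic $w$, solving a large system costs asymptotically two evaluations. Access to transposed products does not change these leading terms. With whole values and Jacobians alone, which is the information used by (2), we determine the constant asymptotically within a factor of two. For $\alpha=1$ we also prove that its leading term is strictly larger. The precise statement is Theorem 3.1.

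The main contribution is the lower bounds, and we know of no earlier lower bound for this problem that grows with $m$. The matching method combines Newton's precision doubling with a binary cascade of refinements. For linear systems such a cascade is due to Kiełbasiński [11], and related recursions underlie relaxed lifting in computer algebra [1, 10]. Our proofs use Gaussian priors and errors, as is customary in information-based complexity [12], and one counting step is modelled on the gap argument of de Bruijn and Erdős [7]. Recent work on the number of exact products needed for linear systems [8] and on mixed-precision Newton methods [4] addresses different questions.

Section 2 describes the method and finds its cost. Section 3 proves the lower bounds. Section 4 gives numerical values, and Section 5 gives applications.

## 2. The method and its convergence

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, $\|\cdot\|_2$ is the Euclidean one, and $\Omega=[-1,1]^m$. For a given $\kappa\ge2$ we use the hypotheses (H):

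- (h1) $F$ is continuously differentiable on $\Omega$, with $\|F'(x)\|\le\kappa$ and $\|F'(x)^{-1}\|\le\kappa$.
- (h2) $\|F'(x)-F'(y)\|\le\kappa\|x-y\|$ for $x,y\in\Omega$.
- (h3) $F$ has a zero $x^*$ with $\|x^*\|\le2^{-7}\kappa^{-4}$.

Let $N\ge2$ be the required number of bits, and put

$$c=\frac1{8\kappa^2},\qquad L=\lceil\log_2N\rceil,\qquad d_j=\lceil N/2^{L-j}\rceil,\qquad\varepsilon_j=c\,2^{-d_j}\quad(0\le j\le L).$$

Then $d_0=1$, $d_L=N$ and

$$\varepsilon_{j+1}\le\varepsilon_j,\qquad\varepsilon_j^2\le c\,\varepsilon_{j+1}.\tag{3}$$

Choose $J\in\{1,\dots,L\}$ and let $\nu=L-J$ be the level at which the derivative is frozen. Starting from $x_0=0$, perform the following steps for $i=0,\dots,L-1$.

1. If $i\le\nu$, evaluate $\tilde A$ with $\|\tilde A-F'(x_i)\|\le\kappa c\varepsilon_i$ and set $B=\tilde A^{-1}$. Otherwise keep $B$.
2. Evaluate $y_i$ with $\|y_i-F(x_i)\|\le c\varepsilon_{i+1}/(4\kappa)$.
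3. With $\tau_i=2\kappa c\varepsilon_i$, set

$$x_{i+1}=x_i-\tau_iS_i(y_i/\tau_i).\tag{4}$$

Here $S_i$ is an approximate inverse of $A=F'(x_i)$. It is defined by $S_{\min(i,\nu)}(r)=Br$ and, for $\nu\le j<i$, by

$$u=S_j(r),\qquad\|z-Au\|\le\tfrac12\varepsilon_{j+1},\qquad S_{j+1}(r)=u+2\varepsilon_jS_j\Big(\frac{r-z}{2\varepsilon_j}\Big).\tag{5}$$

Method $M_1$ obtains $z$ by evaluating a directional derivative. Method $M_2$ obtains it from the difference quotient

$$\frac{F(x_i+tu)-F(x_i)}t,\qquad t=\frac{c\,\varepsilon_{j+1}}\kappa.\tag{6}$$

With exact products, $S_{\nu+1}=(2I-BA)B$. Taking $B=F'(x_n)^{-1}$ and replacing $A=F'(y_0)$ by its approximation $2[y_0,x_n;F]-F'(x_n)$ turns $2I-BA$ into the weight $\psi$ of (2). Thus (5) applies that weight recursively, with each level in its own precision.

### 2.1. Local convergence

**Lemma 2.1.** *Let $\mu=\min(i,\nu)$, and suppose that $\|A^{-1}\|\le\kappa$ and $\|I-AB\|\le\varepsilon_\mu$. Then, for $\mu\le j\le i$ and $\|r\|\le1$,*

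$$\|r-AS_j(r)\|\le\varepsilon_j,\qquad\|S_j(r)\|\le2\kappa.$$

**Proof.** The second estimate follows from the first, which holds for $j=\mu$. Assume it for $j$. In (5) we have $\|r-z\|\le\varepsilon_j+\varepsilon_{j+1}/2\le2\varepsilon_j$, so $r'=(r-z)/(2\varepsilon_j)$ has norm at most one. By (3),

$$\|r-AS_{j+1}(r)\|\le\|z-Au\|+2\varepsilon_j\|r'-AS_j(r')\|\le\big(\tfrac12+2c\big)\varepsilon_{j+1}\le\varepsilon_{j+1}.\qquad\square$$

**Theorem 2.1.** *Under (H), method (4) is well defined and $\|x_i-x^*\|\le c\varepsilon_i$ for $0\le i\le L$. In particular, $\|x_L-x^*\|\le2^{-N}$.*

**Proof.** The case $i=0$ is (h3). Assume the estimate up to $i$, and let $\mu=\min(i,\nu)$. By the Banach lemma, $B$ exists and $\|B\|\le2\kappa$. Since $\|x_i-x_\mu\|\le2c\varepsilon_\mu$, we have $\|\tilde A-A\|\le3\kappa c\varepsilon_\mu$. Hence

$$\|I-AB\|=\|(\tilde A-A)B\|\le6\kappa^2c\,\varepsilon_\mu=\tfrac34\varepsilon_\mu.$$

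Also $\|y_i\|\le\tau_i$, so Lemma 2.1 applies to $r=y_i/\tau_i$. Write

$$A(x_{i+1}-x^*)=\big[A(x_i-x^*)-F(x_i)\big]+\big[F(x_i)-y_i\big]+\tau_i\big[r-AS_i(r)\big].$$

The three terms have norms at most $\kappa c^2\varepsilon_i^2/2$, $c\varepsilon_{i+1}/(4\kappa)$ and $2\kappa c\varepsilon_i^2$. By (3),

$$\|x_{i+1}-x^*\|\le\big(\tfrac12\kappa^2c^2+\tfrac14+2\kappa^2c\big)c\varepsilon_{i+1}\le c\varepsilon_{i+1}.\qquad\square$$

### 2.2. Computational cost

A *query of precision* $p\ge1$ returns one or more numbers, each with absolute error at most $2^{-p}$. Any errors obeying this bound are *admissible*. Queries use points $x\in\Omega$ and directions $v$ with $\|v\|\le1$.

The cost function $w:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $w(0)=0$. As in [3], we assume that for some $\alpha\ge1$

$$\lim_{p\to\infty}w(tp)/w(p)=t^\alpha\qquad\text{for every }t>0.\tag{7}$$

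Examples are $p\log(1+p)$, with $\alpha=1$, and $p^2$, with $\alpha=2$. Only queries are charged. We consider three models.

- **Model S (scalar evaluations).** A query returns $f_i(x)$ or $f_i'(x)v$ for one index $i$, at cost $w(p)/m$.
- **Model V (values and Jacobians).** A query returns $F(x)$ at cost $w(p)$, or $F'(x)$ at cost $\rho w(p)$, where $1\le\rho\le m$.
- **Model P (products).** In addition to the queries of model V, either $F'(x)v$ or $F'(x)^Tv$ can be obtained at cost $w(p)$.

In model S a Jacobian costs $mw(p)$, so there we put $\rho=m$. Model V counts evaluations as in [14], with $\rho=m\mu_1/\mu_0$ in the notation of that paper; a componentwise divided difference takes $m-1$ further values. Model P is an idealization of forward and reverse automatic differentiation.

For $\alpha>1$ put $\Gamma_\alpha=1/(1-2^{1-\alpha})$.

**Theorem 2.2.** *Let $m$, $\kappa$ and $\rho$ be fixed, and consider $M_1$ in model S or P and $M_2$ in model V. For fixed $J$, the cost of $M_\lambda$ is at most $(K_\lambda(J)+o(1))w(N)$ as $N\to\infty$, where*

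$$K_\lambda(J)=\frac{1+\rho2^{-\alpha J}}{1-2^{-\alpha}}+\lambda^\alpha\sum_{q=1}^{J-1}(2^q-1)2^{-\alpha q}.\tag{8}$$

*If $\alpha=1$, suitable values of $J$ give $K_1(J)\le\log_2(\rho+1)+2$ and $K_2(J)\le2\log_2(\rho+2)$. If $\alpha>1$, the choice $J=L$ gives cost at most $(\lambda\Gamma_\alpha+o(1))w(N)$.*

**Proof.** Since $\|u\|\le2\kappa$, a directional derivative of precision $d_{j+1}+O(1)$ supplies $z$ in (5). The quotient (6) differs from $Au$ by at most $2\kappa^3t=\varepsilon_{j+1}/4$. So it also supplies $z$ if its two values have error at most $t\varepsilon_{j+1}/8$, which requires precision $2d_{j+1}+O(1)$. In $M_2$, one evaluation of $F(x_i)$ with precision $2d_i+O(1)$ serves both step 2 and all quotients based at $x_i$.

For $\nu<l\le i$, the operator $S_i$ needs $2^{i-l}$ vectors $z$ with error $\varepsilon_l/2$. Summation over $i$ gives $2^{L-l}-1$ such vectors. Hence, for some $g=g(m,\kappa)$, the total cost is at most

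$$\sum_{q=0}^{L-1}w\Big(\frac N{2^q}+g\Big)+\sum_{q=1}^{J-1}(2^q-1)\,w\Big(\frac{\lambda N}{2^q}+g\Big)+\rho\sum_{q=J}^Lw\Big(\frac N{2^q}+g\Big).\tag{9}$$

By (7) and monotonicity, $w(\lambda N/2^q+g)/w(N)\to(\lambda/2^q)^\alpha$. For $q\le L$ the argument $\lambda N/2^q+g$ is at most $(2+2g)N/2^q$. By convexity the ratio is therefore $O(2^{-q})$, uniformly in $N$. Dominated convergence gives (8).

For $\alpha=1$, formula (8) reads

$$K_\lambda(J)=2+\lambda(J-2)+(\rho+\lambda)2^{1-J}.$$

Take $J=\lfloor\log_2(\rho+1)\rfloor+1$ for $\lambda=1$ and $J=\lfloor\log_2(\rho+2)\rfloor$ for $\lambda=2$. The stated bounds follow from $y-\log_2y\le1$ on $[1,2]$.

For $\alpha>1$, fix $\alpha'\in(1,\alpha)$. Since $w(p/2)\le2^{-\alpha'}w(p)$ for large $p$, the ratio above is $O(2^{-\alpha'q})$, uniformly for $q\le L$. Dominated convergence now applies to (9) with $J=L$, and the limit is

$$\frac1{1-2^{-\alpha}}+\lambda^\alpha\Big(\Gamma_\alpha-\frac1{1-2^{-\alpha}}\Big)=\lambda\Gamma_\alpha\qquad(\lambda=1,2).\qquad\square$$

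## 3. Optimal computational efficiency

An *algorithm* chooses each query, and finally an output $\hat x$, as a measurable function of the previous answers and of its own random choices. Its memory and arithmetic are unrestricted. It *computes $N$ bits* if $\|\hat x-x^*\|\le2^{-N}$ with probability at least $2/3$, for every $F$ satisfying (H) and every admissible rule for the errors. Its cost is the supremum of the total query cost over all runs.

Let $\mathcal C_X(N)$ be the infimum of the costs of such algorithms in model $X$. We write $C_X$ for any limit point of $\mathcal C_X(N)/w(N)$ as $N\to\infty$ with $m,\kappa,\rho$ fixed. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.1.** *The following estimates hold for every choice of limit points. The terms $O(\cdot)$ and $o(1)$ refer to $\rho\to\infty$ and are uniform in $m\ge\rho$ and $\kappa\ge2$.*

*(i) If $\alpha=1$, then*

$$|C_S-\log_2(m+1)|\le2,\qquad C_P=\log_2\rho+O(\log\log\rho),$$

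$$\log_\varphi\rho-O(\log\log\rho)\le C_V\le2\log_2(\rho+2).$$

*(ii) If $\alpha>1$, then $C_S$ and $C_P$ lie between $\Gamma_\alpha-o(1)$ and $\Gamma_\alpha$, and $C_V$ lies between $\Gamma_\alpha-o(1)$ and $2\Gamma_\alpha$.*

The idea of the lower bounds is that new digits of $x^*$ point in a direction that earlier accurate queries have not explored. Consequently, a part of the computation that gains $d$ bits must contain its own query of precision about $d$. This holds at about $\log_2\rho$ scales simultaneously.

In Sections 3.1–3.4, implied constants may depend on $m$ and $\kappa$, but not on $N$.

### 3.1. A random system

Fix $0\le h\le b$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree at most one, or at most two. Put

$$F(x)=x+(\omega_1(x),\dots,\omega_m(x))^T,\qquad\omega_i\in\mathcal P.$$

All monomial coefficients are independent centred Gaussian variables. The constant terms have standard deviation $\sigma2^{-b}$ and the others $\sigma2^{-h}$, where $\sigma$ is chosen below.

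A query is *light* if $p\le h$ and *heavy* otherwise. We answer queries as follows.

- A light query is answered as if $F$ were the identity.
- A heavy transposed product $F'(x)^Tv$ is answered exactly, and the polynomial $\sum_iv_i\omega_i$ is disclosed as well.
- Any other heavy query is answered with independent centred Gaussian errors of standard deviation $\sigma2^{-p}$.

In each application the algorithm's budget will allow at most $T$ heavy queries, none of them a whole Jacobian. We halt the algorithm if it would exceed that budget.

There are at most $Q=m(m+1)^2+mT$ underlying standard Gaussian variables. Let $E$ be the event that all have modulus at most $\sqrt{10Q}$. Chebyshev's inequality gives $\Pr(E)\ge0.9$. Take $\sigma=c_1/\sqrt{10Q}$ with $c_1=c_1(m,\kappa)>0$ small. On $E$, the map $x-F(x)$ is then a contraction, $F$ satisfies (H), all answers are admissible, and

$$\|x^*\|\le2^{-b-1},\qquad\|F'(x)-I\|_2\le\frac1{4m}\quad(x\in\Omega).\tag{10}$$

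Number the heavy queries $s=1,2,\dots$, and write $p_s$, $x_s$, $v_s$ for their precisions, points and directions. The history $\mathcal H_t$ consists of the algorithm's random choices and the answers to the first $t$ heavy queries. It determines query $t+1$, and it stays unchanged once the algorithm has stopped.

For $q\in\mathcal P$ define

$$|q|_{i,t}^2=4^bq(0)^2+4^h\|q-q(0)\|_{\rm coef}^2+\sum_s4^{p_s}\mathcal L_s(q)^2.$$

Here $\|\cdot\|_{\rm coef}$ is the Euclidean norm of the coefficients. The sum runs over the non-transposed heavy queries $s\le t$ involving $f_i$, and $\mathcal L_s(q)$ is $q(x_s)$ or $q'(x_s)v_s$ according to the query. Put

$$\delta_{i,t}(x)=\sigma\max\{|q(x)|:\ |q|_{i,t}\le1\}.\tag{11}$$

For small $c_1$, this function is at most $1$ on $\Omega$ and has Euclidean Lipschitz constant at most $1$.

Each query is determined by the preceding history. The likelihood of a history is therefore the same as for queries fixed in advance. In model S it follows that, given $\mathcal H_t$, the $\omega_i$ are independent and have densities proportional to $\exp(-|\omega_i-\bar\omega_i|_{i,t}^2/2\sigma^2)$, where $\bar\omega_i$ is the conditional mean. Thus $f_i(x)$ is conditionally Gaussian with standard deviation $\delta_{i,t}(x)$. We call the coordinate vector $e_i$ a *free direction* with deviation $\delta_{i,t}$.

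In models P and V the norm does not depend on $i$, and we drop that index. The Gaussian density then factors in every orthonormal basis of the target space. The disclosed polynomials constrain only the components along the directions of the heavy transposed queries. We call any unit vector orthogonal to these directions *free*, with deviation $\delta_t$.

In all models, a free direction $u$ with deviation $\delta$ has the following property. Given $\mathcal H_t$, the function $\langle u,F\rangle$ is independent of $(I-uu^T)F$, and $\langle u,F(x)\rangle$ is Gaussian with standard deviation $\delta(x)$.

**Lemma 3.1.** *Condition on $\mathcal H_t$, and let $0<\eta<1$. Fix a free direction $u$ with deviation $\delta$, and an affine function $\chi$ whose gradient $g$ satisfies $\|g\|_2\le1$ and $\langle g,u\rangle\ge1/m$. Then on $E$, except for an event of conditional probability at most $\eta$,*

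$$|\chi(x^*)|\ge\frac\eta{6m}\,\delta(x^*).\tag{12}$$

**Proof.** Let $\Pi=I-uu^T$ and

$$H(x)=\Pi F(x)+\frac{\chi(x)}{\langle g,u\rangle}\,u.$$

Let $y$ be the zero of $H$ in $\Omega$ if there is exactly one, and let $y=0$ otherwise. The point $y$ depends on $F$ only through $\Pi F$. Given $\Pi F$, the variable $\langle u,F(y)\rangle$ is therefore Gaussian with standard deviation $\delta(y)$. Except with probability $\eta$,

$$|\langle u,F(y)\rangle|\ge\eta\,\delta(y).\tag{13}$$

Assume $E$ and (13). If $|\chi(x^*)|>1/(4m)$, then (12) follows from $\delta\le1$. Otherwise put $R=I+u(\Pi g)^T/\langle g,u\rangle$. Then

$$R^{-1}=I-\frac{u(\Pi g)^T}{\langle g,u\rangle},\qquad\|R^{-1}\|_2\le2m,\qquad R^{-1}u=u,\qquad H'=R+\Pi(F'-I).$$

By (10), the map $x-R^{-1}H(x)$ has Euclidean Lipschitz constant at most $1/2$ on $\Omega$. It moves $x^*$ by at most $m|\chi(x^*)|$. It therefore maps the ball of radius $2m|\chi(x^*)|\le1/2$ about $x^*$, which lies in $\Omega$, into itself. So $H$ has exactly one zero in $\Omega$, and $\|y-x^*\|_2\le2m|\chi(x^*)|$. Finally, $\|F(y)\|_2\le2\|y-x^*\|_2$, and (13) gives

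$$\delta(x^*)\le\delta(y)+\|y-x^*\|_2\le\frac3\eta\|y-x^*\|_2\le\frac{6m}\eta|\chi(x^*)|.\qquad\square$$

Each proof below applies the lemma at most $2m^3T$ times, with $\eta=1/(20m^3T)$. This count includes the functions $\chi(x)=\langle u,x-\hat x\rangle$ at time $T$, for all $u=e_i$ in model S and for one free $u$ in the other models.

The probability that $E$ holds and the algorithm succeeds is at least $0.9\cdot\frac23=0.6$. With probability at least $1/2$, all the inequalities (12) hold as well. We fix such an outcome, which is a legitimate run of the algorithm.

Define the nondecreasing sequences $\ell_i(t)=-\log_2\delta_{i,t}(x^*)$. By (11),

$$\sigma|q(x^*)|\le2^{-\ell_i(t)}|q|_{i,t}\qquad\text{for every }q\in\mathcal P.\tag{14}$$

Let $\gamma$ be a sufficiently large multiple of $\log2T$, the factor depending only on $m$ and $\kappa$. Inequality (14) with $q=1$, and (12) at time $T$, give

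$$\ell_i(0)\le b+\gamma,\qquad\ell_i(T)\ge N-\gamma.\tag{15}$$

A *window* is a nonempty set $W=\{t+1,\dots,t'\}\subset\{1,\dots,T\}$. We write $W^\circ=W\setminus\{t+1\}$. Indices after the algorithm has stopped carry no query: they have precision zero and are ignored in maxima.

### 3.2. Scalar evaluations

For a run in model S, let $p_{i,1}\ge p_{i,2}\ge\cdots$ be the precisions of the queries to $f_i$, followed by zeros.

**Theorem 3.2.** *Suppose that an algorithm in model S computes $N$ bits with at most $T$ queries. Then it has a run, on an affine system satisfying (H) and with admissible errors, in which*

$$\frac1m\sum_{i=1}^m\sum_{r=n}^{2n-1}p_{i,r}\ge\Big(1-\frac{2n-2}m\Big)N-O(\log2T)\tag{16}$$

*for all integers $n$ with $1\le n\le(m+1)/2$.*

**Proof.** Use polynomials of degree at most one and $h=b=0$, so that every query is heavy. For each $n$ put $k=2n-1$, and let $\ell(t)$ be the $k$-th smallest of $\ell_1(t),\dots,\ell_m(t)$.

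*Step 1: an unexplored direction.* Fix $i$ and $t<T$. Among the queries $s\le t+1$ to $f_i$, select the $k-1$ most precise, or all of them if there are fewer. Let $\Theta$ be the orthogonal projection of the coefficient space onto the common kernel of their functionals $\mathcal L_s$. It is determined by $\mathcal H_t$.

Let $\chi_j$ be the image under $\Theta$ of the $j$-th coordinate function. Its coefficient norm is at most $1$, and its $j$-th partial derivative is $\Theta_{jj}$. Apply Lemma 3.1 to $u=e_j$ and $\chi_j$ whenever $\Theta_{jj}\ge1/m$.

Since $\operatorname{tr}(I-\Theta)\le k-1$, any $k$ indices include one with $\Theta_{jj}\ge1/k\ge1/m$. Choose such an index among the $k$ with smallest $\ell_j(t)$. The corresponding function $\chi$ is annihilated by the selected queries and satisfies

$$|\chi(x^*)|\ge\frac\eta{6m}\,2^{-\ell(t)}.\tag{17}$$

*Step 2: the gain in a window.* For $W=\{t+1,\dots,t'\}$, let $\pi_i(W)$ be the maximum of $p_{i,k}$ and the precisions of the queries to $f_i$ in $W^\circ$. Every unselected query $s\le t+1$ to $f_i$ has precision at most $p_{i,k}$. Hence, for $t''\in W$,

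$$|\chi|_{i,t''}^2\le1+T(m+1)4^{\pi_i(W)}.$$

Together with (14) and (17), this gives

$$\ell_i(t'')\le\ell(t)+\pi_i(W)+\gamma\qquad(t''\in W).\tag{18}$$

*Step 3: counting.* For each $i$, cut $\{1,\dots,T\}$ immediately before each of the $n-1$ most precise queries to $f_i$. This produces at most $n$ windows, and none of those queries belongs to any $W^\circ$. Each $\pi_i(W)$ equals either $p_{i,2n-1}$ or the precision of a remaining query in $W$. Different windows contain different queries, so

$$\sum_W\pi_i(W)\le p_{i,n}+\dots+p_{i,2n-1}.\tag{19}$$

For $y\in(\gamma,N-\gamma]$, let $t(y)$ be the first time at which $\ell(t)\ge y$. By (15), this time exists and is positive. Let $Y_i$ be the set of those $y$ for which $\ell_i(t(y))\ge y$. By the definition of $\ell$, every $y$ lies in at least $m-k+1$ of the sets $Y_i$.

If $y\in Y_i$ and $t(y)$ lies in the window $W=\{t+1,\dots,t'\}$ of the $i$-th partition, then (18) gives

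$$\ell(t)<y\le\ell(t)+\pi_i(W)+\gamma.$$

Thus $Y_i$ has measure at most $\sum_W(\pi_i(W)+\gamma)$. Summing over $i$ and using (19), we obtain

$$(m-2n+2)(N-2\gamma)\le\sum_{i=1}^m\sum_{r=n}^{2n-1}p_{i,r}+mn\gamma.\qquad\square$$

To convert (16) into a cost, define for $0<\theta<1$

$$\Lambda_\alpha(\theta)=\sum_{j\ge0}2^{j(1-\alpha)}(1-2^{j+1}\theta)_+^\alpha,\qquad y_+=\max(y,0).$$

**Corollary 3.1.** *For every $m$, we have $C_S\ge\Lambda_\alpha(1/(m+1))$.*

**Proof.** Let $K>C_S$ and $\theta=1/(m+1)$. For infinitely many $N$ there is an algorithm of cost at most $Kw(N)$. It makes at most $T=\lceil mKw(N)/w(1)\rceil$ queries, and (7) implies $\log T=O(\log N)$.

For $2n\theta<1$ we have $(2n-2)/m\le2n\theta$. By (16) and Jensen's inequality,

$$\frac1m\sum_{i=1}^m\sum_{r=n}^{2n-1}w(p_{i,r})\ge n\,w\Big(\frac{(1-2n\theta-o(1))N}n\Big).$$

The ranges of $r$ for $n=1,2,4,\dots$ are disjoint. Add these inequalities, divide by $w(N)$ and use (7). This gives $K\ge\Lambda_\alpha(\theta)$. $\square$

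### 3.3. Products and transposed products

**Theorem 3.3.** *Let $K>C_P$, and suppose that $\theta=(4K/\rho)^{1/\alpha}<1$. Then $K\ge\Lambda_\alpha(\theta)$.*

**Proof.** Consider algorithms of cost at most $Kw(N)$ along a sequence $N\to\infty$. Use polynomials of degree at most one and $h=b=\theta N$. By (7), $\rho w(h)>3Kw(N)$ for large $N$. Hence no Jacobian is heavy, and there are fewer than $\rho/3<m$ heavy queries. We take $T=m$, so $\gamma$ is independent of $N$.

To each heavy query associate one vector: its point if it is a value, and its direction if it is a product. Let $u_t$ be a unit vector, determined by $\mathcal H_t$, that is orthogonal to the vectors of all queries $s\le t+1$. It is free at time $t$. The function $\chi_t(x)=\langle u_t,x\rangle$ has no constant term and is annihilated by every $\mathcal L_s$ with $s\le t+1$. Lemma 3.1 gives

$$|\chi_t(x^*)|\ge\frac\eta{6m}\,2^{-\ell(t)}.\tag{20}$$

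Define the *gain* of $W=\{t+1,\dots,t'\}$ as $G(W)=\ell(t')-\ell(t)$. Applying (14) to $\chi_t$ at time $t'$ yields

$$G(W)\le\gamma+\max\big(\{h\}\cup\{p_s:s\in W^\circ\}\big).$$

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the heavy precisions, followed by zeros. Cut immediately before the $n-1$ most precise queries and add the gains of the resulting windows. By (15),

$$N-h-2\gamma\le n(h+\gamma)+p_{(n)}+\dots+p_{(2n-1)}.$$

Thus $p_{(n)}+\dots+p_{(2n-1)}\ge(1-2n\theta-o(1))N$. Jensen's inequality finishes the proof as in Corollary 3.1. $\square$

### 3.4. Values and Jacobians

In model V, directional information must be extracted from differences of values. A short difference loses bits by cancellation, while a long one is contaminated by curvature. Quadratic perturbations turn this conflict into a stronger bound.

**Theorem 3.4.** *Let $\alpha=1$, $K>C_V$ and $\theta=4K/\rho$. If $4\theta<\theta'<1/2$, then*

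$$K\ge(1-2\theta')\log_\varphi\frac{\theta'}{4\theta}.$$

**Proof.** Use polynomials of degree at most two, $h=\theta N$ and $b=\theta'N$. As in Theorem 3.3, we may take $T=m$, no Jacobian is heavy, and $\gamma$ is independent of $N$. The linear functions $\chi_t$ defined there vanish at $x_s$ for $s\le t+1$ and satisfy (20).

*Step 1: two bounds on the gain.* Define $a_s\in[0,b]$ and $\beta_s$ by

$$2^{-a_s}=\max\big(2^{-b},\tfrac12\|x_s-x^*\|\big),\qquad\beta_s=p_s-a_s.$$

Put $h'=h+\gamma$ and

$$M(W)=\gamma+\max\big(\{h\}\cup\{\beta_s:s\in W^\circ\}\big).$$

By (10), $|\chi_t(x_s)|\le\sqrt m\,\|x_s\|\le3\sqrt m\,2^{-a_s}$. So (14), applied to $\chi_t$, gives

$$G(W)\le M(W).\tag{21}$$

Now suppose that $G(W)\le b$. Cut $W$ immediately before a query $s\in W^\circ$, obtaining windows $W_1$ and $W_2$. Then $W_1^\circ\cup W_2^\circ=W^\circ\setminus\{s\}$. We claim that

$$G(W)\le a_s+\max\big(M(W_1),M(W_2)\big).\tag{22}$$

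This is clear if $a_s=b$. Otherwise choose a coordinate $j$ in which $x^*-x_s$ has largest modulus, and put

$$q(x)=\chi_t(x)\,\langle e_j,x-x_s\rangle.$$

This quadratic has bounded coefficients and no constant term. It vanishes at $x_s$ and at the points of all queries up to $t+1$. Moreover, $|q|\le2|\chi_t|$ on $\Omega$, and $|q(x^*)|=2^{1-a_s}|\chi_t(x^*)|$. Inequality (14) holds for every polynomial, including this one, which depends on $x^*$. Together with (20), it gives (22).

*Step 2: the precision spent in a window.* Put

$$\Sigma(W)=\sum_{s\in W^\circ}(p_s+\gamma),\qquad\Phi(G)=G\log_\varphi\frac G{2h'},\qquad\Phi(0)=0.$$

We prove by induction on the size of $W$ that, whenever $G=G(W)\le b$,

$$\Sigma(W)\ge\Phi(G)+M(W)-\max(G,h')\ge\Phi(G).\tag{23}$$

The second inequality follows from (21) and $M(W)\ge h'$. If $G\le2h'$, the first holds because $\Phi(G)\le0$ and $M(W)-h'\le\Sigma(W)$.

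Let $G>2h'$. By (21), $M(W)=\beta_s+\gamma$ for some $s\in W^\circ$. Cut before $s$, label the parts so that $M(W_1)\ge M(W_2)$, and write $G_1,G_2$ for their gains. By (22),

$$p_s+\gamma=M(W)+a_s\ge M(W)+G-M(W_1).$$

Apply the first bound in (23) to $W_1$ and the second to $W_2$. This gives

$$\Sigma(W)\ge M(W)+G-\max(G_1,h')+\Phi(G_1)+\Phi(G_2).\tag{24}$$

Since $\varphi^{-1}+\varphi^{-2}=1$, Gibbs' inequality yields

$$\Phi(G)-\Phi(G_1)-\Phi(G_2)=G_1\log_\varphi\frac G{G_1}+G_2\log_\varphi\frac G{G_2}\le\min(G_1+2G_2,\,2G_1+G_2).$$

The right side equals $2G-\max(G_1,G_2)$. It is at most $2G-\max(G_1,h')$, because $\max(G_1,G_2)\ge G/2>h'$. Substitution in (24) proves (23).

*Step 3: summation.* By (21), a window with one element has gain at most $h'$, which is less than $b/2$ for large $N$. Hence $\{1,\dots,T\}$ can be divided into windows with gains in $[b/2,b]$, and possibly a last window with gain less than $b/2$. By (15), the former have total gain at least $(1-2\theta')N$ for large $N$. Summing (23) over them gives

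$$\sum_sp_s+T\gamma\ge(1-2\theta')N\log_\varphi\frac b{4h'}.$$

For heavy queries, convexity gives $w(p_s)\ge p_sw(h)/h$. Since $\alpha=1$, we have $w(h)/h\sim w(N)/N$, and so $\sum_sp_s\le(K+o(1))N$. Let $N\to\infty$. $\square$

### 3.5. Proof of Theorem 3.1

The upper bounds follow from Theorems 2.1 and 2.2.

If $\alpha>1$, then $\Lambda_\alpha(\theta)\to\Gamma_\alpha$ as $\theta\to0$. Corollary 3.1 gives the lower bound for $C_S$. Theorem 3.3, with $K$ decreasing to $C_P\le\Gamma_\alpha$, gives the one for $C_P$. Every algorithm in model V is also an algorithm in model P, so the same bound holds for $C_V$.

Let $\alpha=1$, and write $\log_2(1/\theta)=j_0+y$ with $j_0$ an integer and $0\le y<1$. Then

$$\Lambda_1(\theta)=j_0-(2^{j_0+1}-2)\theta\ge\log_2\frac1\theta-y-2^{1-y}\ge\log_2\frac1\theta-2.$$

Corollary 3.1 therefore gives $C_S\ge\log_2(m+1)-2$.

For model P take $K=C_P+1=O(\log\rho)$. For large $\rho$, Theorem 3.3 gives $K\ge\log_2(\rho/4K)-2$.

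For model V take $K=C_V+1=O(\log\rho)$ and $\theta'=1/\log_2\rho$. For large $\rho$, Theorem 3.4 gives

$$K\ge\Big(1-\frac2{\log_2\rho}\Big)\log_\varphi\frac\rho{16K\log_2\rho}=\log_\varphi\rho-O(\log\log\rho).\qquad\square$$

## 4. Numerical examples

The numbers in this section come from the cost formulas. They are not measured running times.

**Example 4.1.** Take $M_1$ with $J=3$, and ignore guard bits. The last Jacobian has precision $N/8$. The subsequent evaluations have precisions

$$N/4,\quad N/2,\quad N/4,\quad N,\quad N/4,\quad N/2,\quad N/4.$$

Each is followed by one application of the frozen inverse. For general $J$ there are $n$ such evaluations of precision $N/n$, for each $n=1,2,4,\dots,2^{J-1}$. Every group has total precision $N$, which matches (16) when $n$ is small compared with $m$.

**Example 4.2.** Suppose that the last iteration of (2) starts from $d=N/(2k+2)$ correct bits. Compute the Jacobian to $d$ bits and the $m-1$ values in the divided difference to $2d$ bits. Compute the residuals to $2d,4d,\dots,N$ bits, the accuracies of the iterates they produce. In model S, this iteration alone costs asymptotically

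$$\sum_{i=1}^{k+1}\Big(\frac i{k+1}\Big)^\alpha+\frac m{(2k+2)^\alpha}+\frac{m-1}{(k+1)^\alpha}\tag{25}$$

times $w(N)$, even with no allowance for cancellation in the divided difference. The sum in (25) is at least $(k+1)/(\alpha+1)$. Hence (25) is of order at least $m^{1/(\alpha+1)}$ for every $k$. For $\alpha=1$ it is at least $\frac12+\sqrt{3m-2}$.

Table 1 compares these values with the bounds on $C_S$. Newton's method with doubling precision is $M_1$ with $J=1$.

Table 1. Asymptotic constants in model S. Lower bounds are rounded down.

| $m$ | Newton, $\alpha=1$ | Count (25), $\alpha=1$ | $C_S$, $\alpha=1$ | $C_S$, $\alpha=2$ |
|---|---|---|---|---|
| 15 | 17 | $\ge7.0$ | $[2.12,\ 6]$ | $[1.10,\ 2]$ |
| 255 | 257 | $\ge28.1$ | $[6,\ 10]$ | $[1.88,\ 2]$ |
| 1023 | 1025 | $\ge55.8$ | $[8,\ 12]$ | $[1.96,\ 2]$ |
| 65535 | 65537 | $\ge443.8$ | $[14,\ 18]$ | $[1.99,\ 2]$ |

## 5. Applications

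As before, only evaluations are charged, and $N\to\infty$ before the dimension grows.

**Problem 5.1.** *How long should the derivative be frozen?* For $\alpha=1$, the choice of $J$ in Theorem 2.2 makes $M_1$ perform $k=2^J-1$ steps with its last Jacobian, where $\rho<k\le2\rho+1$. Each step uses one evaluation and one application of the inverse. In model S, no algorithm improves on this method by more than four full-precision evaluations. For $\alpha>1$ the derivative need never be refreshed. A single Jacobian, of precision independent of $N$, attains the constant $\Gamma_\alpha$.

**Problem 5.2.** *Can a higher order replace directional derivatives?* Every method built from whole values, Jacobians and componentwise divided differences belongs to model V, whatever its order and whether or not it has memory. For $\alpha=1$, Theorem 3.1 gives

$$\frac{C_V}{C_P}\ge\frac1{\log_2\varphi}-o(1)=1.44\ldots-o(1)\qquad(\rho\to\infty).$$

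So for large $\rho$ no such method matches $M_1$ when a product has the price of a value. On the other hand, $M_2$ is within a factor $2\log_2\varphi+o(1)$, about $1.39$, of the best method in model V. The exact leading constant in model V remains undetermined.

**Problem 5.3.** *How much precision does iterative refinement need?* The systems used in Theorems 3.2 and 3.3 are affine, with matrices close to the identity. The estimates for $C_S$ and $C_P$ in Theorem 3.1 therefore remain valid for well-conditioned linear systems accessed through the same queries. In these two models, the binary cascade is optimal to leading order for linear systems, and nonlinearity adds nothing to the leading term of the cost.
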